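\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cj}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{comment}{Comment}

\newcommand{\PP}{\mathsf{P}}

\begin{document}

\title{\bf The Optimality of Pairwise Procedures in Generalized Group Testing without Order or Nesting Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ independent units is defective with its own known probability $p_i$, and all units must be classified with as few group tests as possible on average. For $p_i$ between $1-1/\sqrt2$ and $(3-\sqrt5)/2$, Malinovsky and Skorniakov found the best nested procedure among those that preserve the nondecreasing order of the $p_i$. We remove the order restriction on this whole interval. An explicit procedure, which pairs the most reliable remaining unit with the second least reliable one, is optimal among all nested procedures, and we give a formula for its expected number of tests. We also remove the nesting restriction when every $p_i$ is at least $1/3$. In particular, for every $n$ and arbitrary $p_i\in[1/3,(3-\sqrt5)/2]$, the same procedure attains the exact minimum over all adaptive procedures. Finally, Malinovsky's conjecture that pairwise testing along a suitable fixed order is an optimal nested procedure holds for $n\le 6$ and fails for every $n\ge7$.
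\end{abstract}

\section{Introduction}

\subsection{Overview}
A group test is applied to a pool of units. It reports whether the pool is \emph{pure} (all its units are good) or \emph{contaminated} (at least one is defective). \citet{D1943} observed that such tests can classify a population more cheaply than individual tests; \citet{AJS2019} survey the theory that followed.

We consider error-free adaptive testing of independent units. A \emph{procedure} chooses each pool in the light of the earlier results and stops when every unit is classified. It is \emph{optimal} in a class if no member of the class has a smaller expected number of tests. A randomized procedure is a mixture of deterministic ones, so we consider only the latter.

\subsection{Homogeneous setting}
Suppose first that all units have the same defect probability $p$. \citet{U1960} proved that individual testing is optimal among all procedures when $p\ge(3-\sqrt5)/2$. Below this cutoff, most exact results concern the \emph{nested} procedures of \citet{SG1959}.

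A nested procedure tests a pool of unclassified units. If the pool is contaminated, it becomes the current set $D$. While $|D|\ge2$, the procedure tests a nonempty proper subset $D'$ of $D$. It replaces $D$ by $D'$ if $D'$ is contaminated, and by $D\setminus D'$ otherwise. When $|D|=1$, a defective has been found. At that point, and also after a pure initial pool, the unclassified units have their prior distribution, and the procedure starts again on them. Nesting is a real restriction: it can exclude the optimum already for three units \citep{S1960}; see \citet[Section 1.1]{M2020}.

Throughout, we write
\[
I=\Bigl[\,1-\frac1{\sqrt2},\ \frac{3-\sqrt5}{2}\,\Bigr]=[0.2928\ldots,\ 0.3819\ldots].
\]

\begin{thm}[\citealp{YH1990}]\label{t:YH}
The nested procedure whose initial pool is a pair whenever two or more units remain is an optimal nested procedure for all $n$ exactly when $p\in I$.
\end{thm}

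The distribution of its number of tests was studied by \citet{CS2024}.

\subsection{Generalized Group Testing and problem description}
In the generalized problem of \citet{S1960}, unit $u_i$ of $S=\{u_1,\dots,u_n\}$ is defective with probability $p_i\in(0,1)$ and good with probability $q_i=1-p_i$. We also write $p_a,q_a$ for the probabilities of a unit $a$, and $Q_A=\prod_{a\in A}q_a$ for a pool $A$.

\citet{H1975} found the best procedure of Dorfman's type for this problem. \citet{KS1988} gave a dynamic program for the best nested procedure that preserves a prescribed order of the units. For unrestricted procedures, \citet{KS1988} and \citet{YH1988b} gave conditions under which units may be tested individually.

\begin{definition}[Pairwise procedure]
A \emph{single step} tests one unclassified unit. A \emph{pair step} $(a,b)$ tests two unclassified units together and, if the pair is contaminated, tests $a$ alone. We call $a$ the \emph{lead} and $b$ the \emph{partner}. A \emph{pairwise procedure} is an adaptively chosen sequence of single steps and pair steps.
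\end{definition}

If the lead is good, a pair step classifies both units. If the lead is defective, the partner stays unclassified and keeps its prior distribution. Every pairwise procedure is nested.

\begin{definition}[Generalized pairwise testing algorithm (GPTA); \citealp{M2020}]
Place the units in a queue, in an order fixed in advance. Repeatedly apply a pair step to the first two units, taking as lead the one less likely to be defective. An unclassified partner stays at the front. If only one unit is left, test it.
\end{definition}

The closest earlier result is the following.

\begin{thm}[\citealp{MS2025}]\label{t:MS}
If $p_1\le\dots\le p_n$ lie in the interior of $I$, then the GPTA on $(u_1,\dots,u_n)$ is the unique optimum among the nested procedures that preserve this order.
\end{thm}

Two questions were left open there. The first is the second conjecture of \citet{M2020}, who also asked whether a best order can be found efficiently.

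\begin{cj}[Conjecture 2 in \citealp{M2020,MS2025}]\label{cj}
If all $p_i\in I$, then the GPTA on some order of the units is an optimal nested procedure.
\end{cj}

The second question is whether pairwise testing of units with unequal probabilities is optimal among \emph{all} procedures in some range. \citet[Comment 1(b)]{MS2025} conjectured that it is, extending a conjecture of \citet{YH1990}, and expected the range to be narrow.

We determine the optimal nested procedures on all of $I$, decide Conjecture~\ref{cj} for every $n$, and answer the second question affirmatively whenever all $p_i\ge1/3$.

\section{Main Results}
We label the units so that
\begin{equation}\label{e:order}
p_1\le p_2\le\dots\le p_n .
\end{equation}
The labels place no restriction on the procedures being compared.

\begin{definition}[Two-ended pairwise algorithm (TEPA)]
Let $v_1,\dots,v_m$ be the unclassified units, listed in the order \eqref{e:order}. The \emph{regular} steps are:
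\begin{itemize}
\item for $m=1$, the single step on $v_1$;
\item for $m=2$, the pair step $(v_1,v_2)$;
\item for $m\ge3$, the pair steps $(v_i,v_{m-1})$ with $i\le\lfloor m/2\rfloor$.
\end{itemize}
The TEPA always takes a regular step, with $i=1$ when $m\ge3$.
\end{definition}

\begin{lem}\label{l:mean}
Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $q_1,\dots,q_n$, and put $\sigma_k=k+\xi_1+\dots+\xi_k$, with $\sigma_0=0$.
\begin{itemize}
\item[(i)] The expected number of tests of the TEPA is
\begin{equation}\label{e:t}
t(S)=\sum_{i=1}^n p_i+\sum_{k=0}^{n-1}\bigl[\PP(\sigma_k\le n-2)+q_n\PP(\sigma_k=n-1)\bigr].
\end{equation}
\item[(ii)] If $p_n\le(3-\sqrt5)/2$, every pairwise procedure uses at least $t(S)$ tests on average. Equality holds if all its steps are regular. When the $p_i$ are distinct, it holds only then.
\end{itemize}
\end{lem}

\begin{thm}\label{t:main}
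Let $n\ge1$ and let \eqref{e:order} hold.
\begin{itemize}
\item[(i)] If $p_1\ge1-1/\sqrt2$, some pairwise procedure is optimal among all nested procedures.
\item[(ii)] If $p_1\ge1/3$, some pairwise procedure is optimal among all procedures.
\end{itemize}
If also $p_n\le(3-\sqrt5)/2$, then in both statements the TEPA is such a procedure, and the minimum is given by \eqref{e:t}.
\end{thm}

\begin{thm}\label{t:order}
Let \eqref{e:order} hold with all $p_i\in I$.
\begin{itemize}
\item[(i)] If the $p_i$ are distinct, the optimal nested procedures are exactly the pairwise procedures all of whose steps are regular.
\item[(ii)] For $n=1,\dots,6$, the GPTA is an optimal nested procedure on the respective orders of indices
\[
(1),\quad(1,2),\quad(1,2,3),\quad(1,3,2,4),\quad(1,4,2,3,5),\quad(1,5,2,4,3,6).
\]
\item[(iii)] If $n\ge7$ and the $p_i$ are distinct, there is no order on which the GPTA is an optimal nested procedure.
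\end{itemize}
\end{thm}

\begin{comment}\leavevmode
\begin{enumerate}
\item[(a)] For distinct $p_i\in I$ and $n\ge4$, the TEPA is strictly better than the procedure of Theorem~\ref{t:MS}, whose first step is not regular. The gain can be linear in $n$. If half of the units have $p_i=0.30$ and half have $p_i=0.38$, then \eqref{e:reduced} below and the law of large numbers give limiting costs per unit of about $0.9326$ and $0.9428$, respectively.

\item[(b)] Formula \eqref{e:t} can be evaluated in $O(n^2)$ arithmetic operations. For $q=(0.68,0.65,0.62,0.62)$ it gives $3.8449$, the smallest value in Table~1 of \citet{M2020}, as Theorem~\ref{t:order}(ii) requires.

\item[(c)] By Theorem~\ref{t:YH}, the constant $1-1/\sqrt2$ in Theorem~\ref{t:main}(i) cannot be lowered. We do not claim that $1/3$ is best possible in part (ii). For $1-1/\sqrt2\le p_1<1/3$, we prove optimality only in the nested class.

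\item[(d)] In Conjecture~\ref{cj} we take ``nested'' to mean the full class defined in \citet[Section 1.1]{M2020} and recalled above. Theorem~\ref{t:order}(iii) does not address the weaker assertion in which each competing procedure must also preserve some fixed order.
\end{enumerate}
\end{comment}

\section{Proofs}
We write $S-a$ for $S\setminus\{a\}$.

\begin{proof}[Proof of Lemma~\ref{l:mean}]
On average, a pair step $(a,b)$ uses $2-q_aq_b$ tests and finds $1-q_aq_b$ defectives. A single step on $a$ uses one test and finds $p_a$ defectives. Every defective is found exactly once, so every pairwise procedure satisfies
\begin{equation}\label{e:reduced}
\mathsf E[\text{tests}]=\sum_{i=1}^np_i+
\mathsf E\Bigl[\#\{\text{pair steps}\}+\sum_{\text{single steps on }a}q_a\Bigr].
\end{equation}
Call the last expectation the \emph{reduced cost}. In the TEPA, the $k$-th pair step has lead $u_k$, and only $u_n$ can receive a single step. Take $\xi_k$ to be the indicator that $u_k$ is good. After $k$ pair steps, $\sigma_k$ units are classified. Another pair step follows if $\sigma_k\le n-2$, and a single step follows if $\sigma_k=n-1$. This proves (i).

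For (ii), let $\zeta>0$ and let $s=(s_1,s_2,\dots)$ be a sequence in $(0,1)$, with shift $s'=(s_2,s_3,\dots)$. Define $\varphi_0=0$, $\varphi_1=\zeta$ and
\begin{equation}\label{e:phi}
\varphi_m(s)=1+s_1\varphi_{m-2}(s')+(1-s_1)\varphi_{m-1}(s'),\qquad m\ge2 .
\end{equation}
For $m\ge1$, $\varphi_m$ depends only on $\zeta,s_1,\dots,s_{m-1}$ and is strictly increasing in $\zeta$. Now fix $\zeta=q_n$, so that $1-\zeta^2\le\zeta$, and let all $s_j\ge\zeta$. We need three facts.

\emph{(A) The difference $d_m=\varphi_m-\varphi_{m-1}$ lies in $(0,\zeta]$, and $d_m<\zeta$ if $m\ge2$ and $s_{m-1}>\zeta$.} This follows by induction from $d_1=\zeta$, $d_2=1-s_1\zeta$ and
\[
d_m(s)=s_1d_{m-2}(s')+(1-s_1)d_{m-1}(s'),\qquad m\ge3 .
\]

\emph{(B) $\varphi_m$ is strictly decreasing in each of $s_1,\dots,s_{m-1}$.} The coefficient of $s_1$ in \eqref{e:phi} is $-d_{m-1}(s')<0$. The other variables are covered by induction.

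\emph{(C) If $s_j\ge s_{j+1}$, exchanging these two entries does not decrease $\varphi_m$. It increases $\varphi_m$ exactly when $s_j>s_{j+1}$ and $j+1\le m\le2j+1$.} For $j=1$, the change is $(s_1-s_2)\zeta$ if $m=2$ and $(s_1-s_2)(1-\zeta)$ if $m=3$. If $m\ge4$, two applications of \eqref{e:phi} show that $\varphi_m$ is symmetric in $s_1,s_2$. For $j,m\ge2$, the change is a combination, with positive weights, of the changes for $(j-1,m-2)$ and $(j-1,m-1)$. Induction on $j$ proves the claim.

For $R\subseteq S$, let $f(R)$ be the reduced cost of the TEPA on $R$. Let $s(R)$ list the numbers $q_a$, $a\in R$, in nonincreasing order, followed by $\zeta,\zeta,\dots$. Monotonicity in $\zeta$ gives
\[
f(R)\ge\varphi_{|R|}(s(R)),\qquad\text{with equality if }u_n\in R .
\]
Deleting a unit from $R$ increases no entry of $s(R)$. Hence, for $n\ge2$, (B) and (A) give
\begin{equation}\label{e:single}
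q_a+f(S-a)\ge\zeta+\varphi_{n-1}(s(S))\ge f(S),
\end{equation}
and (B) and (C) give
\begin{align}
1+q_af(S-a-b)+p_af(S-a)
&\ge1+q_a\varphi_{n-2}(s(S-a))+p_a\varphi_{n-1}(s(S-a))\nonumber\\
&=\varphi_n\bigl(q_a,s(S-a)\bigr)\ge f(S).\label{e:pairstep}
\end{align}
A regular step gives equality throughout \eqref{e:pairstep}.

Suppose the $p_i$ are distinct. Then \eqref{e:single} is strict, by (A). If $a=u_i$, the sequence $(q_a,s(S-a))$ arises from $s(S)$ by exchanges at $j=i-1,\dots,1$. By (C), the last inequality of \eqref{e:pairstep} is an equality only if $i\le\lfloor n/2\rfloor$. Given this, and for $n\ge3$, the first inequality is an equality only if $b$ is neither $u_n$ nor one of the first $n-3$ units of $S-a$. This forces $b=u_{n-1}$. So only regular steps give equality.

Part (ii) now follows by induction on $n$, conditioning on the first step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
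We use the exchange of \citet{YH1990}, which is also Step~1 of the proof in \citet{MS2025}. Here the order is read off from the competing procedure, and no optimal alphabetic trees are needed.

Let a nested procedure $T$ begin with a pool $A$ of size $k\ge3$. Its search for a defective in $A$ is a binary tree of subsets with root $A$. The left child of a node is the subset tested there, and the right child is the rest of the node. Name the leaves $v_1,\dots,v_k$ from left to right. The search ends at $v_j$ exactly when $v_j$ is the first defective in this list, an event of probability
\[
w_j=q_{v_1}\cdots q_{v_{j-1}}p_{v_j}.
\]
The classified units are then $v_1,\dots,v_j$. Let $h$ be the depth of the leaf $v_k$ and let $D$ be its sibling, so that $v_{k-1}\in D$.

Define $T'$ as follows. It tests $A-v_k$. If this pool is pure, it tests $v_k$. Otherwise it follows the tree with $v_k$ deleted, omitting the now redundant test of $D$. It has then classified the same units as $T$, and it continues as $T$ does. The procedure $T'$ is nested, and its expected saving over $T$ is
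\[
\sum_{j:\,v_j\in D}w_j+(h-1)w_k-Q_A .
\]
If $h=1$, then $D=A-v_k$ and the saving is $1-Q_D-Q_A$. This is positive because $Q_A<Q_D\le1/2$. If $h\ge2$, the saving is at least
\begin{equation}\label{e:exchange}
w_{k-1}+w_k-Q_A=q_{v_1}\cdots q_{v_{k-2}}\,(1-2q_{v_{k-1}}q_{v_k})\ge0 .
\end{equation}
So an optimal nested procedure with the smallest possible first pool begins with a single step or a pair step. By induction on $n$, its continuation may be taken pairwise. The assertion about the TEPA follows from Lemma~\ref{l:mean}.
\end{proof}

Part (ii) needs three further lemmas, since a general procedure may use overlapping pools and may leave contaminated pools unresolved. The idea is to disclose the status of one unit for free and count the tests that become unnecessary. Until the end of the proof of part (ii), we assume that all $p_a\ge1/3$, that is,
\[
r_a:=p_a/q_a\ge\tfrac12 .
\]

An \emph{outcome} on a set $R$ of units is an element of $\{0,1\}^R$, where $1$ means defective. We write $\PP$ for the prior distribution on the units in question. A \emph{state} is the set $U$ of all outcomes in which certain given pools are pure and certain others are contaminated. For a pool $B$, let $U[B^-]$ and $U[B^+]$ be the parts of $U$ where $B$ is pure and contaminated, respectively. The empty pool is always pure.

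A unit is \emph{cleared} if it lies in a pool required to be pure. Making an uncleared unit $d$ defective keeps an outcome in the state and, if $d$ was good, multiplies its probability by $r_d\ge1/2$. Therefore
\begin{equation}\label{e:flip}
\PP(U[C^-])\le\tfrac23\,\PP(U)\qquad\text{if $C$ contains an uncleared unit.}
\end{equation}

Let $W(U)$ be the minimum of $\sum_{x\in U}\PP(x)\ell(x)$ over all procedures that distinguish the outcomes of $U$, where $\ell(x)$ is the number of tests used on $x$. Thus $W(U)=0$ if $|U|\le1$. A unit $a$ whose status is constant on $U$ can be deleted; this divides $W$ by $q_a$ or $p_a$, according to the status. For every pool $B$,
\begin{equation}\label{e:bellman}
W(U)\le\PP(U)+W(U[B^-])+W(U[B^+]).
\end{equation}
If $|U|\ge2$, equality holds for some $B$ that contains no cleared unit and splits $U$ into two nonempty parts. We call such a $B$ an \emph{optimal pool} for $U$.

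Now fix a unit $a$, a state $F$ on the other units, and a list $C_1,\dots,C_k$ of pools of those units, with $k\ge0$. Let $U$ be the state given by $F$ and the requirement that every $C_i\cup\{a\}$ is contaminated. For $j=0,1$, let $F_j$ be the set of outcomes in $F$ for which exactly $j$ members of the list are pure. The other units range over $F$ when $a$ is defective, and over $F_0$ when $a$ is good. Define $J$ by
\begin{equation}\label{e:J}
W(U)=p_aW(F)+q_aW(F_0)+q_aJ ,
\end{equation}
so that $q_aJ$ is the saving from disclosing $a$. If $F_0=\emptyset$, then $J=0$.

Suppose that $F_0\ne\emptyset$, and let $B$ be an optimal pool for $U$. If $a\notin B$, both parts of $U$ have the same form as $U$, with $F[B^\pm]$ in place of $F$. Denote their values of $J$ by $J^\pm$. Applying \eqref{e:bellman} to $F$ and $F_0$ gives
\begin{equation}\label{e:out}
J\ge J^-+J^+,\qquad\text{and}\qquad J\ge\PP(F_0)+J^+\ \text{ if }F_0[B^-]=\emptyset .
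\end{equation}
The second bound uses $W(F_0)=W(F_0[B^+])$ instead of \eqref{e:bellman} for $F_0$.

If $B=C\cup\{a\}$ with $a\notin C$, then $U[B^+]$ is obtained by appending $C$ to the list. Denote its value of $J$ by $J'$. Since $W(U[B^-])=q_aW(F_0[C^-])$,
\[
J=r_a\PP(F)+J'+\bigl[\PP(F_0)+W(F_0[C^-])+W(F_0[C^+])-W(F_0)\bigr].
\]
The bracket is nonnegative by \eqref{e:bellman}, and it equals $\PP(F_0)$ if $C=\emptyset$. Hence
\begin{equation}\label{e:in}
J\ge r_a\PP(F)+
\begin{cases}\PP(F_0),&C=\emptyset,\\ J',&C\ne\emptyset.\end{cases}
\end{equation}
As $B$ contains no cleared unit, $F_0[B^+]\neq\emptyset$ in \eqref{e:out}, and $F_0[C^+]\ne\emptyset$ in the second case of \eqref{e:in}.

\begin{lem}\label{l:disclose}
Suppose that $F_0\neq\emptyset$.
\begin{itemize}
\item[(i)] With $K_a=\min\{1+r_a,\ (1+3r_a)/2\}\ge5/4$, we have
\[
J\ge K_a\PP(F_0)+\tfrac12\PP(F_1).
\]
\item[(ii)] Suppose also that $C_1=\{b\}$, where $p_b\le1/2$, that $b$ lies in no other $C_i$, and that $F$ places no condition on $b$. Let $G$ be the part of $F_1$ where $b$ is defective. Then
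\[
J\ge2\PP(F_0)+\tfrac12\PP(G).
\]
\end{itemize}
\end{lem}

\begin{proof}
Both parts are proved by induction on $|U|$. Let $B$ be an optimal pool.

(i) Suppose that $a\notin B$. If $F_0[B^-]\neq\emptyset$, add the bounds for $J^-$ and $J^+$ and use \eqref{e:out}. If $F_0[B^-]=\emptyset$, then by \eqref{e:out} and the bound for $J^+$ it suffices to show that
\begin{equation}\label{e:kill}
\PP(F_0)\ge\tfrac12\PP(F_1[B^-]).
\end{equation}
The nonempty state $F[B^-]$ has a largest outcome, in which all its uncleared units are defective. This outcome is not in $F_0$, so some $C_i$ is pure in it, and hence throughout $F[B^-]$. Since $F_0\ne\emptyset$, this $C_i$ contains a unit $d$ that is uncleared in $F$. On $F_1[B^-]$, the pool $C_i$ is the only pure member of the list. Making $d$ defective therefore maps $F_1[B^-]$ injectively into $F_0$, and $r_d\ge1/2$ gives \eqref{e:kill}.

Suppose that $B=C\cup\{a\}$. We have $r_a\PP(F)\ge r_a\PP(F_0)+\frac12\PP(F_1)$. If $C=\emptyset$, the claim follows from \eqref{e:in} and $K_a\le1+r_a$. Otherwise put $\theta=\PP(F_0[C^-])/\PP(F_0)$, so that $\theta\le2/3$ by \eqref{e:flip}. On $F_0[C^-]$, exactly one member of the extended list is pure. By induction,
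\[
J'\ge\bigl[K_a(1-\theta)+\tfrac12\theta\bigr]\PP(F_0)\ge(K_a-r_a)\PP(F_0),
\]
because $\frac23(K_a-\frac12)\le r_a$. Now \eqref{e:in} gives the claim.

(ii) If $B$ contains neither $a$ nor $b$, the additional hypotheses hold for both parts of $U$. The argument of (i) applies, since $G\subseteq F_1$.

If $b\in B$ and $a\notin B$, then $F_0[B^-]=\emptyset$ and $G\subseteq F_1[B^+]$. Part (i) gives $J^+\ge\PP(F_0)+\frac12\PP(G)$, and \eqref{e:out} gives the claim.

If $B=C\cup\{a\}$, then $b\notin C$, since otherwise $U[B^-]$ would be empty. The unit $b$ is defective throughout $F_0\cup G$, so $\PP(F_0)+\PP(G)\le p_b\PP(F)\le r_a\PP(F)$. By \eqref{e:in}, it remains to show that $J'\ge\PP(F_0)$ when $C\ne\emptyset$. With $\theta\le 2/3$ as above, the induction hypothesis gives
\begin{equation}\label{e:path}
J'\ge\bigl[2(1-\theta)+\tfrac12\theta\bigr]\PP(F_0)\ge\PP(F_0),
\end{equation}
as required.
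\end{proof}

The next two lemmas bound the cost of a contaminated pool $A$, where $|A|\ge2$. Let $E$ be any nonempty state on the units outside $A$, and put $\mu=\PP(E)$. For $D\subseteq A$ define
\[
Y_D=W\bigl(E\times\{0,1\}^D\bigr),\qquad
Z_D=W\bigl((E\times\{0,1\}^D)[D^+]\bigr).
\]
In particular, $Y_\emptyset=W(E)$ and $Z_{\{b\}}=p_bY_\emptyset$. Both lemmas assert, for every $E$, an inequality of the form
\begin{equation}\label{e:form}
Z_A\ge\kappa\mu+\sum_{D\subseteq A}\lambda_DY_D,\qquad\lambda_D\ge0,\quad\sum_D\lambda_D=1-Q_A,
\end{equation}
where $\kappa$ and the $\lambda_D$ do not depend on $E$.

To prove such an inequality, \emph{we may assume that an optimal pool for the state defining $Z_A$ meets $A$}. Indeed, suppose that an optimal pool avoids $A$. It splits $E$ into smaller nonempty states $E^-$ and $E^+$, and induction on $|E|$ gives
\begin{align*}
Z_A(E)&=(1-Q_A)\mu+Z_A(E^-)+Z_A(E^+)\\
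&\ge\kappa\mu+\sum_D\lambda_D\bigl[\mu+Y_D(E^-)+Y_D(E^+)\bigr].
\end{align*}
Each bracket is at least $Y_D(E)$ by \eqref{e:bellman}, so \eqref{e:form} follows.

When the optimal pool is $C\cup\{a\}$ with $a\in A$ and $a\notin C$, we apply \eqref{e:J} with $F=E\times\{0,1\}^{A-a}$ and the one-member list $C_1=A-a$. This gives
\begin{equation}\label{e:Z}
Z_A=p_aY_{A-a}+q_aZ_{A-a}+q_aJ,
\end{equation}
where $J$ satisfies \eqref{e:in} with $\PP(F)=\mu$ and $\PP(F_0)=(1-Q_{A-a})\mu$.

\begin{lem}\label{l:pair}
If $A=\{a,b\}$ and $p_a\le p_b\le1/2$, then
\[
Z_A\ge(1-q_aq_b)\mu+q_ap_bY_\emptyset+p_aY_{\{b\}} .
\]
\end{lem}

\begin{proof}
The inequality has the form \eqref{e:form}, so let the optimal pool meet $A$. It contains exactly one of $a,b$. If it contains $a$, then \eqref{e:in} and Lemma~\ref{l:disclose}(ii), used as in \eqref{e:path}, give $J\ge(r_a+p_b)\mu$. By \eqref{e:Z},
\[
Z_A\ge(1-q_aq_b)(\mu+Y_\emptyset)+p_a(Y_{\{b\}}-Y_\emptyset),
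\]
which is the claim. If it contains $b$, the same bound holds with $a$ and $b$ exchanged. So it suffices to show that
\begin{equation}\label{e:lead}
p_b(Y_{\{a\}}-Y_\emptyset)\ge p_a(Y_{\{b\}}-Y_\emptyset).
\end{equation}
This says that the more reliable unit should lead; compare Result~2 of \citet{M2020} and the monotonicity theorem of \citet{YH1988a}.

Take a procedure attaining $Y_{\{a\}}$, and let $\alpha_i=\sum_{x\in E}\PP(x)\ell(x,i)$, where $i$ is the status of $a$. Then $Y_{\{a\}}=q_a\alpha_0+p_a\alpha_1$ and $\alpha_0\ge Y_\emptyset$. Running the procedure with $b$ in place of $a$ shows that $Y_{\{b\}}\le q_b\alpha_0+p_b\alpha_1$. Hence the left side of \eqref{e:lead} exceeds the right side by at least $(p_b-p_a)(\alpha_0-Y_\emptyset)\ge0$.
\end{proof}

Put $g(a,b)=q_a+q_aq_b-1$. The pair step $(a,b)$, followed if necessary by a single step on $b$, classifies both units with $2-g(a,b)$ tests on average. Let $g_A$ be the largest of $0$ and the numbers $g(a,b)$ for distinct $a,b\in A$. Then some pairwise procedure classifies $A$ with $|A|-g_A$ tests on average.

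\begin{lem}\label{l:large}
If $|A|\ge3$ and $p_a\le1/2$ for all $a\in A$, then
\[
\mu+Q_AY_\emptyset+Z_A\ge(1-Q_A)Y_A+Q_A\bigl[Y_\emptyset+(|A|-g_A)\mu\bigr].
\]
\end{lem}

\begin{proof}
Define $y_D$ and $z_D$ by
\[
Y_D=Y_\emptyset+(|D|-y_D)\mu,\qquad
\mu+Q_DY_\emptyset+Z_D=Y_\emptyset+(|D|-z_D)\mu .
\]
Additional units can be tested individually, so $0\le y_D\le y_A$ for $D\subseteq A$. We must prove that
\begin{equation}\label{e:goal}
z_A\le(1-Q_A)y_A+Q_Ag_A .
\end{equation}

We use induction on $|A|$. The assertion has the form \eqref{e:form}, so let the optimal pool be $C\cup\{a\}$ with $a\in A$. Put $D=A-a$ and $Q=Q_D\le4/9$. Equation \eqref{e:Z} becomes
\begin{equation}\label{e:z}
z_A=q_a(1-J/\mu)+p_ay_D+q_az_D .
\end{equation}

We first show that
\begin{equation}\label{e:Jlarge}
J/\mu\ge r_a+\tfrac34-\tfrac7{12}Q .
\end{equation}
If $C=\emptyset$, then \eqref{e:in} gives $J/\mu\ge r_a+1-Q$, which is enough because $Q\le3/5$. Now let $C\neq\emptyset$; this pool may meet $D$. Let $\pi$ be the probability, conditional on $F$, that both $D$ and $C$ are contaminated. Applying \eqref{e:flip} to $F[D^+]$ gives $\pi\ge(1-Q)/3$. Applying it to $F$ shows that exactly one of $D,C$ is pure with conditional probability at least $(1-Q)+\frac13-2\pi$. By Lemma~\ref{l:disclose}(i),
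\[
J'/\mu\ge\tfrac54\pi+\tfrac12\bigl(\tfrac43-Q-2\pi\bigr)
=\tfrac14\pi+\tfrac23-\tfrac12Q\ge\tfrac34-\tfrac7{12}Q .
\]
Together with \eqref{e:in}, this proves \eqref{e:Jlarge}.

\emph{Case $|A|=3$.} Write $D=\{b,c\}$ with $p_b\le p_c$. Lemma~\ref{l:pair} says that
\[
z_D\le g(b,c)+p_by_{\{c\}} .
\]
Starting with the pair step $(a,b)$ gives $Y_A\le(2-q_aq_b)\mu+p_aY_D+q_aY_{\{c\}}$, that is,
\[
p_ay_D+q_ay_{\{c\}}\le y_A-g(a,b).
\]
Since $p_b\le1-Q$ and $1-Q+Qp_a=1-Q_A$, it follows that
\begin{align*}
p_ay_D+q_ap_by_{\{c\}}&\le(1-Q)\bigl(p_ay_D+q_ay_{\{c\}}\bigr)+Qp_ay_D\\
&\le(1-Q_A)y_A-(1-Q)g(a,b).
\end{align*}
Substituting these bounds and \eqref{e:Jlarge} into \eqref{e:z}, we obtain
\[
z_A\le(1-Q_A)y_A+Q_A\,g(b,c)+\rho,
\]
where, using $q_ag(b,c)-g(a,b)=1-q_a(2-Q)$,
\begin{align*}
\rho&=q_a\bigl(\tfrac14+\tfrac7{12}Q\bigr)-p_a+(1-Q)\bigl[q_ag(b,c)-g(a,b)\bigr]\\
&=q_a\bigl(-\tfrac34+\tfrac{43}{12}Q-Q^2\bigr)-Q .
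\end{align*}
The last expression is affine in $q_a\in[0,2/3]$ and negative at $q_a=0$. At $q_a=2/3$ it equals $-\frac12+\frac{25}{18}Q-\frac23Q^2$, which increases on $[0,4/9]$ to the value $-7/486$. Thus $\rho<0$, and \eqref{e:goal} holds.

\emph{Case $|A|\ge4$.} Now $Q\le8/27<3/7$, so \eqref{e:Jlarge} gives $J\ge\mu$. By \eqref{e:z} and the induction hypothesis,
\[
z_A\le p_ay_D+q_a\bigl[(1-Q)y_D+Qg_D\bigr]\le(1-Q_A)y_A+Q_Ag_A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Let $V(R)=W(\{0,1\}^R)$ be the minimum expected number of tests for $R$ over all procedures. By induction, assume that a pairwise procedure attains $V(R)$ for every proper subset $R$ of $S$.

Suppose that $p_a\ge1/2$ for some $a$. Then $K_a=1+r_a=1/q_a$, and Lemma~\ref{l:disclose}(i) with the empty list gives $V(S)\ge1+V(S-a)$. So it is optimal to begin with a single step on $a$. (For $p_a>1/2$ this also follows from \citealp{YH1988b}.)

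Otherwise all $p_a<1/2$. Let $A$ be an optimal first pool and take $E=\{0,1\}^{S\setminus A}$. Then $\mu=1$, $Y_\emptyset=V(S\setminus A)$, and
\begin{equation}\label{e:top}
V(S)=Y_A=1+Q_AY_\emptyset+Z_A .
\end{equation}
\begin{itemize}
\item If $|A|=1$, the first test is a single step.
\item If $A=\{a,b\}$ with $p_a\le p_b$, then \eqref{e:top} and Lemma~\ref{l:pair} give
\[
V(S)\ge2-q_aq_b+q_aV(S-a-b)+p_aV(S-a).
\]
So it is optimal to begin with the pair step $(a,b)$.
\item If $|A|\ge3$, then \eqref{e:top} and Lemma~\ref{l:large} give
\[
V(S)\ge V(S\setminus A)+|A|-g_A .
\]
So it is optimal to classify $A$ by the pairwise procedure of cost $|A|-g_A$, and then to classify $S\setminus A$ optimally.
\end{itemize}
In every case, the induction hypothesis completes these first steps to an optimal procedure that is pairwise. The assertion about the TEPA follows from Lemma~\ref{l:mean}.
\end{proof}

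\begin{proof}[Proof of Theorem~\ref{t:order}]
(i) For distinct $p_i\in I$, the inequality in \eqref{e:exchange} is strict. An optimal nested procedure is therefore pairwise, since its continuation must be optimal each time it starts again. Now apply Lemma~\ref{l:mean}(ii).

(ii) When the two units of a pair have equal probabilities, the choice of lead does not affect the expected cost of the GPTA. We may thus assume that the smaller index leads. Steps with at most two units left are then regular. The queues of length at least three that can occur are as follows, written as strings of indices.
\[
\begin{array}{c|l}
n&\text{queues}\\\hline
3&123\\
4&1324,\ 324\\
5&14235,\ 4235,\ 235,\ 435\\
6&152436,\ 52436,\ 2436,\ 5436,\ 436,\ 536
\end{array}
\]
In each queue, of length $m$ say, the larger of the first two indices is the second largest in the queue, and the smaller is among the $\lfloor m/2\rfloor$ smallest. Every step is therefore regular, and Lemma~\ref{l:mean}(ii) and Theorem~\ref{t:main}(i) apply.

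(iii) Suppose that the GPTA on some order is an optimal nested procedure. By (i), all its steps are regular. With positive probability the first $n-7$ leads are defective, leaving a queue $(v_1,\dots,v_7)$. We rank the units of a set by increasing defect probability, and put $R=\{v_3,\dots,v_7\}$.

The next partner $b\in\{v_1,v_2\}$ has the second largest defect probability of the seven units. By regularity, it remains the partner in the two following steps if the leads are defective.
\begin{itemize}
\item After one defective lead, the queue is $(b,v_3,\dots,v_7)$. Its lead $v_3$ has rank at most $3$ in this queue, and so in $R$.
\item After two defective leads, the queue is $(b,v_4,\dots,v_7)$. Its lead $v_4$ has rank at most $2$ in this queue, and so at most $3$ in $R$.
\item If instead the first lead is good, the queue is $(v_3,\dots,v_7)$. Its partner, which is $v_3$ or $v_4$, has rank $4$ in $R$.
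\end{itemize}
All three queues occur with positive probability, and the third conclusion contradicts the first two.
\end{proof}

\end{document}
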